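# Best Prediction in Lebesgue–Bochner Spaces and the Radon–Nikodym Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1\le p<\infty$. A real Banach space $X$ admits best predictors if $L^p_X(\Sigma_0)$ is proximinal in $L^p_X(\Sigma)$ for every probability space $(\Omega,\Sigma,\mu)$ and every sub-σ-field $\Sigma_0$. We prove that a dual space containing no copy of $L^1[0,1]$ admits best predictors, in its given norm, if and only if it has the Radon–Nikodym property. The restriction cannot be omitted. However, an arbitrary dual space has the Radon–Nikodym property if and only if it admits best predictors in every equivalent dual norm. We also show that no space containing $c_0$ admits best predictors, and that for Banach lattices this is the only obstruction. Finally, a Banach space is reflexive if and only if all its closed hyperplanes admit best predictors.

## 1. Introduction

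This paper is about the existence of best predictors for vector valued functions, and about what their existence says about the space of values. Let $X$ be a real Banach space, $1\le p<\infty$, $(\Omega,\Sigma,\mu)$ a probability space and $\Sigma_0$ a sub-σ-field of $\Sigma$. A *best predictor* of $f\in L^p_X(\Sigma)$ is a point of $L^p_X(\Sigma_0)$ nearest to $f$. For $p=1$ it is a conditional median. We say that $X$ has property $(P_p)$ if a best predictor exists for all choices of $(\Omega,\Sigma,\mu)$, $\Sigma_0$ and $f$.

The convergence theory of prediction sequences rests on this property. The scalar theory is due to Ando and Amemiya [1] for $p>1$ and to Shintani and Ando [26] for $p=1$. Papageorgiou and Kandilakis [22] obtained $(P_1)$ for separable reflexive spaces, and then studied best predictors when both $f$ and $\Sigma_0$ vary. Rao [23] extended their existence result to dual spaces with the Radon–Nikodym property (RNP). The negative results known to us, such as those of [2, 15, 28], concern the trivial σ-field and specially chosen spaces or norms. They cannot decide whether the RNP is needed in Rao's theorem, because in a dual space a best constant predictor always exists by weak* compactness.

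Our main result, proved in Section 3, is a converse of that theorem.

> *If $E$ contains no copy of $\ell^1$, then $E^*$ has $(P_p)$ if and only if it has the RNP.*

No change of norm is involved. By the Pełczyński–Hagler theorem [10], the hypothesis says that $E^*$ contains no copy of $L^1[0,1]$. It cannot be omitted, as $C[0,1]^*$ shows. For arbitrary $E$, we prove that $E^*$ has the RNP if and only if all its equivalent dual norms have $(P_p)$. We do not characterize $(P_p)$ for an individual norm on a dual space containing $L^1$, or on a general Banach space.

In Section 2 we establish the attainment lemma on which the converse depends. We deduce that a space containing $c_0$ never has $(P_p)$, and that for Banach lattices there is no other obstruction. In Section 4 we show that a space is reflexive exactly when all its closed hyperplanes have $(P_p)$.

Our main tool is the inequality of Simons [27], in the following form. Let $\{\phi_n\}$ be a uniformly bounded sequence of real functions on a set $G$. Suppose that $\sum_n\beta_n\phi_n$ attains its infimum on $G$ whenever $\beta_n\ge0$ and $\sum_n\beta_n=1$. Then

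$$\inf_G\ \liminf_{n\to\infty}\phi_n\le\sup\Big\{\inf_G\phi:\ \phi\in\operatorname{conv}\{\phi_n\}\Big\}.\tag{1}$$

We also use Fan's minimax theorem [7]. If $K$ is a compact convex set and $\mathcal F$ is a convex family of lower semicontinuous convex real functions on $K$, then

$$\min_{g\in K}\ \sup_{\phi\in\mathcal F}\phi(g)=\sup_{\phi\in\mathcal F}\ \min_{g\in K}\phi(g).\tag{2}$$

The combination of (1) with a separation argument comes from Godefroy's work on boundaries [8]. The idea of comparing an ideal element with a point of $X$, through their distances to all other points, appears in Godefroy and Kalton [9].

We end with some notation. Let $I=[0,1)$, with Lebesgue measure $\lambda$, and let $\mathcal A_n$ be the σ-field generated by the dyadic intervals of length $2^{-n}$. A *positive set* is a Borel subset of $I$ of positive measure. Inequalities between measurable functions are understood almost everywhere. A "copy" is an isomorphic copy. An operator $T:L^1(I)\to X$ is *representable* if $Tu=\int ug\,d\lambda$ for some bounded strongly measurable $g$. The space $X$ has the RNP if and only if every bounded operator from $L^1(I)$ to $X$ is representable (see [4]). The exponent $p\in[1,\infty)$ is fixed throughout.

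## 2. Prediction in Spaces Containing $c_0$

In this section $X$ is any Banach space. For $R\ge1$, let $G_R$ be the set of strongly measurable $g:I\to X$ with $\|g\|\le2R$. Let $\mathcal L_R$ be the convex hull of the functions on $G_R$ of the form

$$g\mapsto\int_B\|g-h\|^p\,d\lambda-c,$$

where $B\subseteq I$ is Borel, $h:I\to X$ is simple with $\|h\|\le R$, and $0\le c\le(3R)^p$. The members of $\mathcal L_R$ are bounded in absolute value by $(3R)^p$. They are Lipschitz for the norm of $L^1_X(I)$, with the common constant $p(3R)^{p-1}$.

**Lemma 2.1.** *Suppose that $X$ has $(P_p)$. Let $K_1\subseteq K_2\subseteq\cdots$ be subsets of $G_R$ whose union is $L^1_X$-dense in $G_R$. If $\phi_n\in\mathcal L_R$ and $\phi_n\ge\varepsilon>0$ on $K_n$ for every $n$, then some $\phi\in\operatorname{conv}\{\phi_n\}$ satisfies $\phi\ge\varepsilon/2$ on all of $G_R$.*

*Proof.* The common Lipschitz bound gives $\liminf_n\phi_n\ge\varepsilon$ on $G_R$. So it suffices to verify the hypothesis of (1).

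Up to an additive constant, an infinite convex combination of the $\phi_n$ has the form

$$\Phi(g)=\sum_{k\ge1}\alpha_k\int_{B_k}\|g-h_k\|^p\,d\lambda,$$

where $\alpha_k\ge0$, $\sum_k\alpha_k=1$ and $\|h_k\|\le R$. We may assume that $\sum_k\alpha_k\lambda(B_k)>0$, since otherwise $\Phi=0$. On $\Omega=I\times\mathbb N$, let $\mu$ be the probability measure proportional to $\sum_k\alpha_k\,\lambda|_{B_k}\otimes\delta_k$. Let $\Sigma_0$ be generated by the first coordinate, and put $f(t,k)=h_k(t)$.

Then $\|f-g\|_p^p$ is a fixed positive multiple of $\Phi(g)$. Hence a best predictor of $f$ gives a strongly measurable $g:I\to X$ with $\Phi(g)\le\inf_{G_R}\Phi$. Where $\|g\|>2R$, we have $\|g-h_k\|>R\ge\|h_k\|$ for all $k$. Replacing $g$ by $0$ on that set, we obtain a minimizer of $\Phi$ in $G_R$. Q.E.D.

The lemma gives a simple geometric obstruction.

**Proposition 2.1.** *Let $\{y_n\}$ be a bounded sequence in $X$ with $\inf_n\|y_n\|>1$. Suppose that for every $N$ and all signs $\theta_1,\dots,\theta_N$, the closed balls of radius $1$ centered at $\theta_1y_1,\dots,\theta_Ny_N$ have a common point. Then $X$ fails $(P_p)$.*

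*Proof.* Put $R=\sup_n\|y_n\|$. Let $r_n$ be the Rademacher functions, and define

$$\phi_n(g)=\int_I\|g-r_ny_n\|^p\,d\lambda-1.$$

Let $K_n$ consist of the $\mathcal A_{n-1}$-measurable members of $G_R$. For $g\in K_n$,

$$\phi_n(g)=\int_I\tfrac12\big(\|y_n-g\|^p+\|y_n+g\|^p\big)\,d\lambda-1\ge\inf_k\|y_k\|^p-1>0.$$

On the other hand, for each $N$ the hypothesis provides an $\mathcal A_N$-measurable $g$ with $\|g-r_ny_n\|\le1$ for all $n\le N$. This $g$ belongs to $G_R$, and every convex combination of $\phi_1,\dots,\phi_N$ is nonpositive at $g$. By Lemma 2.1, $X$ fails $(P_p)$. Q.E.D.

We can now settle the question for Banach lattices. No separability is assumed.

**Theorem 2.1.** (a) *A Banach space containing a copy of $c_0$ fails $(P_p)$.*

(b) *A Banach lattice has $(P_p)$ if and only if it contains no copy of $c_0$.*

*Proof.* (a) By James's distortion theorem [12], there are $u_n\in X$ such that

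$$\tfrac34\max_n|a_n|\le\Big\|\sum_na_nu_n\Big\|\le\max_n|a_n|$$

for all finite scalar sequences. Take $y_n=2u_n$. The point $\sum_{k\le N}\theta_ku_k$ is within distance $1$ of $\theta_ny_n$ for each $n\le N$. So Proposition 2.1 applies.

(b) Let $X$ be a Banach lattice containing no copy of $c_0$. By Kwapień's theorem [18], the Banach lattice $W=L^p_X(\Sigma)$ contains no copy of $c_0$ either. The same is then true of its closed sublattice $Z=L^p_X(\Sigma_0)$. Such lattices are order complete and are projection bands in their biduals (see [20, Section 1.a and Theorem 1.c.4]). Let $P:W^{**}\to W$ be the band projection. We identify $Z^{**}$ with the sublattice $Z^{\perp\perp}$ of $W^{**}$.

We claim that $P(Z^{**})\subseteq Z$. Every element of $Z^{**}$ is the sum of an element of $Z$ and an element $s\in Z^{**}$ disjoint from $Z$. Let $Q$ be the band projection of $W$ onto the band generated by $Z$. Since $|Ps|\le|s|$, the element $|Ps|$ is disjoint from $Z$, and so $Q|Ps|=0$. Moreover, since $|s|\in Z^{\perp\perp}$,

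$$0\le(\mathrm{Id}-Q)|Ps|\le(\mathrm{Id}-Q)^{**}|s|=0.$$

Thus $Ps=0$, which proves the claim.

Given $f\in W$, let $z\in Z^{**}$ be a weak* cluster point of a minimizing sequence for $\operatorname{dist}(f,Z)$. Then $Pz\in Z$ and

$$\|f-Pz\|\le\|f-z\|\le\operatorname{dist}(f,Z).$$

So $Pz$ is a best predictor. The converse is (a). Q.E.D.

*Remarks.* (1) In particular, $\ell^\infty$, $L^\infty[0,1]$ and the space of bounded operators on $\ell^2$ fail $(P_p)$, although best constant predictors exist in all three. The obstacle is strong measurability. Mendoza [21] met an obstacle of this kind in a different problem, approximation from $L^p_Y$ for a subspace $Y\subseteq X$.

(2) Copies of $c_0$ and band projections play parallel roles in the problem of complementing $L^1_X$ in a space of vector measures (see [5, 6]). The positive half of (b) follows that familiar method.

## 3. Prediction in Dual Spaces

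We begin with the sufficiency of the RNP. For $p=1$ this is the theorem of Rao [23]. We include a short proof valid for all $p$.

**Proposition 3.1.** *If $X=E^*$ has the RNP, then $X$ has $(P_p)$.*

*Proof.* Let $f\in L^p_X(\Sigma)$, let $d$ be its distance to $L^p_X(\Sigma_0)$, and put $\psi=(\mathbb E^{\Sigma_0}\|f\|^p)^{1/p}$. For $g\in L^p_X(\Sigma_0)$, the conditional Minkowski inequality gives

$$(\mathbb E^{\Sigma_0}\|f-g\|^p)^{1/p}\ge\|g\|-\psi.$$

Hence setting $g=0$ on $\{\|g\|>2\psi\}$ does not increase the error (compare [22, Lemma 4.1]). So there is a minimizing sequence $\{g_k\}$ with $\|g_k\|\le2\psi$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $A\in\Sigma_0$, let $\nu(A)$ be the weak* limit of $\int_Ag_k\,d\mu$ along $\mathcal U$. Then $\nu$ is additive and $\|\nu(A)\|\le2\int_A\psi\,d\mu$. By the RNP, $\nu$ has a density $g\in L^p_X(\Sigma_0)$, with $\|g\|\le2\psi$.

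For each $e\in E$, the functions $\langle g_k,e\rangle$ converge along $\mathcal U$ to $\langle g,e\rangle$ weakly in $L^1(\Sigma_0)$, hence weakly in $L^1(\Sigma)$. Consequently, for every simple $u:\Omega\to E$,

$$\int\langle f-g,u\rangle\,d\mu\le d\,\|u\|_q,\qquad \tfrac1p+\tfrac1q=1.$$

These functions $u$ norm $L^p_X(\Sigma)$, so $\|f-g\|_p\le d$. Q.E.D.

For the converse we need three lemmas. Until the end of the proof of Theorem 3.1, assume the following:

- $X$ is separable or is a dual space, and $X$ has $(P_p)$;
- $E$ is a 1-norming linear subspace of $X^*$, that is, $\|x\|=\sup\{\langle x,e\rangle:e\in E,\ \|e\|\le1\}$ for all $x\in X$;
- $T:L^1(I)\to X$ is a linear operator with $\|T\|\le1$.

For a positive set $A$, put $m(A)=T\chi_A/\lambda(A)$. Thus $\|m(A)\|\le1$, and $\langle m(A),e\rangle$ is the average of $T^*e\in L^\infty(I)$ over $A$. Let $M_n$ be the function equal to $m(A)$ on each atom $A$ of $\mathcal A_n$. For $y\in X$, the sequence $\|M_n-y\|$ is a bounded real submartingale. We denote its almost everywhere limit by

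$$\tau_y=\lim_{n\to\infty}\|M_n-y\|.$$

Clearly $\|y\|-1\le\tau_y\le\|y\|+1$. One may think of $\tau_y$ as the distance from $y$ to the limit of $\{M_n\}$, although that limit need not exist. The first lemma finds a simple function that is almost as close to every $y$ in a given ball.

**Lemma 3.1.** *For every $R\ge1$ and $\varepsilon>0$, there are a simple function $g:I\to X$ and a function $\rho\ge0$ with $\int\rho\,d\lambda\le\varepsilon$ such that*

$$\|g-y\|^p\le\tau_y^p+\rho\qquad\text{for every }y\in X\text{ with }\|y\|\le R.$$

*Proof.* For a simple $h$ with $\|h\|\le R$, let $\tau_h$ be the function equal to $\tau_y$ on each level set $\{h=y\}$. For a Borel set $B$, put

$$\phi_{h,B}(g)=\int_B\big(\|g-h\|^p-\tau_h^p\big)\,d\lambda.$$

Let $\mathcal F\subseteq\mathcal L_R$ be the convex hull of these functions. For $g\in G_R$, let $\rho_g$ be the lattice supremum in $L^\inf{}$ of the functions $(\|g-y\|^p-\tau_y^p)^+$, $\|y\|\le R$; here the lattice is $L^\infty(I)$. This supremum is the limit of an increasing sequence of finite maxima, so

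$$\int\rho_g\,d\lambda=\sup_{\phi\in\mathcal F}\phi(g).$$

Suppose that this quantity exceeds $\varepsilon$ for every simple $g\in G_R$.

If $X$ is a dual space, let $K_n$ be the set of $\mathcal A_n$-measurable members of $G_R$, with the product weak* topology. If $X$ is separable, choose increasing finite dimensional subspaces $X_n$ with dense union. In that case let $K_n$ be the set of $\mathcal A_n$-measurable, $X_n$-valued members of $G_R$.

In both cases the sets $K_n$ are compact and convex, they increase, and their union is $L^1_X$-dense in $G_R$. The members of $\mathcal F$ are convex and lower semicontinuous on each $K_n$. By (2), there is $\phi_n\in\mathcal F$ with $\phi_n\ge\varepsilon$ on $K_n$.

Lemma 2.1 now gives $\phi\in\mathcal F$ with $\phi\ge\varepsilon/2$ on $G_R$. But $M_n\in G_R$, and $\phi(M_n)\to0$ by bounded convergence. This is a contradiction. Q.E.D.

Let $\delta>0$. We call $x\in X$ a *$\delta$-center* of a positive set $A$ if, for every $y\in X$,

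$$\|x-y\|\le(1+\delta)\,\tau_y\quad\text{on }A.$$

The exceptional null set may depend on $y$. A $\delta$-center of $A$ is also a $\delta$-center of every positive subset of $A$.

**Lemma 3.2.** *Suppose that $T$ is not representable. Then there are a positive set $D$, a number $c>0$ and a linear map $V:E\to L^\infty(D)$ with the following properties.*

(a) *For every $y\in X$, $\tau_y\ge c$ on $D$.*

(b) *If $Ve>b$ on a positive set $A\subseteq D$, then for every $\delta>0$ some positive subset of $A$ has a $\delta$-center $x$ with $\langle x,e\rangle>b$.*

*Proof.* Suppose that the lattice infimum of $\{\tau_y:y\in X\}$ is zero. Then $\inf_j\tau_{y_j}=0$ for some sequence $\{y_j\}$, and so $\{M_n(t)\}$ is a Cauchy sequence for almost every $t$. Its limit would represent $T$. Hence (a) holds on some positive set $D_0$.

For $k\ge2$, let $g_k$ and $\rho_k$ be given by Lemma 3.1 with $R=k$ and $\varepsilon=2^{-k}$. Then $\rho_k\to0$ almost everywhere. By Egorov's theorem, there are a positive set $D\subseteq D_0$ and numbers $\eta_k\to0$ such that

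$$\|g_k-y\|\le\tau_y+\eta_k\quad\text{on }D,\qquad\text{for }\|y\|\le k.$$

Taking $y=0$, we see that $\|g_k\|\le1+\eta_k$ on $D$. For $\|y\|>k$ we therefore have $\|g_k-y\|\le\tau_y+2+\eta_k$ on $D$, while $\tau_y\ge k-1$. Put

$$\gamma_k=\max\Big\{\frac{\eta_k}{c},\ \frac{2+\eta_k}{k-1}\Big\},$$

so that $\gamma_k\to0$. These estimates show that whenever $D\cap\{g_k=x\}$ is a positive set, $x$ is a $\gamma_k$-center of it.

Define $Ve$ as the weak* limit of $\langle g_k,e\rangle$ in $L^\infty(D)$ along a fixed free ultrafilter. If $Ve>b$ on $A$, then $\int_A\langle g_k,e\rangle\,d\lambda>b\lambda(A)$ for infinitely many $k$. Choose such a $k$ with $\gamma_k\le\delta$. On some positive subset of $A$, the simple function $g_k$ takes a value $x$ with $\langle x,e\rangle>b$. Q.E.D.

From now on $T$ is not representable, and $D$, $c$, $V$ are as in Lemma 3.2. We will use the following observation. Given a positive set $A$, for almost every $t\in A$ there are positive sets $B_n\subseteq A$ such that

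$$\|m(B_n)-M_n(t)\|\to0.\tag{3}$$

Indeed, let $J_n$ be the atom of $\mathcal A_n$ containing $t$, and put $B_n=A\cap J_n$. The norm in (3) is at most $2(1-\lambda(B_n)/\lambda(J_n))$, which tends to zero at almost every point of $A$.

The next lemma says that centers allow us to alter $T^*e$ on a subset, at little cost in norm.

**Lemma 3.3.** *Let $A_1,\dots,A_N\subseteq D$ be positive sets with $\delta$-centers $x_1,\dots,x_N$. Let $e\in E$ and let $F\subseteq X$ be finite. Then there are positive sets $B_i\subseteq A_i$ and $e'\in E$ such that*

$$\|e'\|\le(1+2\delta)^N\|e\|,\qquad e'=e\text{ on }F,\qquad\langle m(B_i),e'\rangle=\langle x_i,e\rangle\quad(1\le i\le N).$$

*Proof.* First let $N=1$, and omit the index. Put $Y=\operatorname{span}(F\cup\{x\})$ and $\kappa=1+3\delta/2$. We claim that some positive set $B\subseteq A$ satisfies

$$\kappa\,\|m(B)-y\|>\|x-y\|\qquad\text{for all }y\in Y.\tag{4}$$

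Since $\kappa>1$ and $\|m(B)\|\le1$, there is $L$ such that this inequality holds for every $B$ when $\|y\|>L$. Also, for each $y$,

$$\kappa\tau_y\ge\|x-y\|+c\delta/2\quad\text{on }A.$$

Take a finite $\eta$-net in the ball of radius $L$ of $Y$, where $(\kappa+1)\eta<c\delta/4$. By (3), there is a positive set $B\subseteq A$ such that

$$\kappa\|m(B)-y\|\ge\|x-y\|+c\delta/4$$

for every $y$ in the net. This implies (4).

By (4), $m(B)\notin Y$. Let $Q$ be the projection of $Y_1=Y\oplus\mathbb R\,m(B)$ onto $Y$ that sends $m(B)$ to $x$. Again by (4), $\|Q\|\le\kappa$. Since $E$ is 1-norming and $Y_1$ is finite dimensional, restriction maps the open unit ball of $E$ onto that of $Y_1^*$. So $e\circ Q$ is the restriction of some $e'\in E$ with $\|e'\|\le(1+2\delta)\|e\|$. This $e'$ has the required properties.

For general $N$, repeat the construction $N$ times. At each step, add to $F$ the points $x_1,\dots,x_N$ and all the points $m(B_i)$ already chosen. Q.E.D.

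We come to the central argument.

**Theorem 3.1.** *Let $X$ be separable or a dual space, and suppose that $X$ has $(P_p)$. Let $E$ be a 1-norming subspace of $X^*$. If a bounded operator $T:L^1(I)\to X$ is not representable, then $E$ contains a sequence $\{v_j\}$ such that both $\{v_j\}$ and $\{T^*v_j\}$ are equivalent to the unit vector basis of $\ell^1$.*

*Proof.* We may assume that $\|T\|\le1$. Numbers $a<b$ will be chosen in Step 2. Call a positive set $A\subseteq D$ *$(e,\delta)$-unbalanced* if it has a $\delta$-center $x$ such that one of the following holds:

- $T^*e<a$ on $A$ and $\langle x,e\rangle>b$;
- $T^*e>b$ on $A$ and $\langle x,e\rangle<a$.

This property passes to positive subsets.

*Step 1: splitting.* Suppose that $A_1,\dots,A_N$ are $(e,\delta)$-unbalanced. Apply Lemma 3.3 with the corresponding centers and with $F=\{m(A_1),\dots,m(A_N)\}$. We obtain $v\in E$ with

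$$\|v\|\le(1+2\delta)^N\|e\|,$$

such that the averages of $T^*v$ over $A_i$ and over $B_i\subseteq A_i$ lie on opposite sides of $[a,b]$. Hence, for every $i$, both $A_i\cap\{T^*v<a\}$ and $A_i\cap\{T^*v>b\}$ are positive sets.

*Step 2: improving the centers.* We show that one can choose $a<b$, $e_0\in E$ and an $(e_0,1)$-unbalanced set $A_\emptyset$ for which the following holds.

> (∗) If $A_1,\dots,A_N\subseteq A_\emptyset$ are $(e,\delta)$-unbalanced and $\delta'>0$, then there is $e'\in E$ with $\|e'\|\le(1+2\delta)^N\max\{\|e\|,\|e_0\|\}$ such that every $A_i$ has an $(e',\delta')$-unbalanced subset.

*Case 1: $Ve_0\ne(T^*e_0)|_D$ for some $e_0\in E$.* After changing the sign of $e_0$ if necessary, we can find $a<b$ and a positive set $A\subseteq D$ on which

$$T^*e_0<a<b<Ve_0.$$

By Lemma 3.2(b), for every $\delta'>0$, each positive subset of $A$ has an $(e_0,\delta')$-unbalanced subset. Choose an $(e_0,1)$-unbalanced set $A_\emptyset\subseteq A$. Then (∗) holds with $e'=e_0$.

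*Case 2: $Ve=(T^*e)|_D$ for all $e\in E$.* By Lemma 3.2(b), applied to the zero functional, some positive set $A\subseteq D$ has a 1-center $x$. Since $\tau_x\ge c$ on $A$, (3) gives a positive set $B\subseteq A$ with $m(B)\ne x$. Choose $e_0\in E$ and $a,b$ such that

$$\langle x,e_0\rangle<a<b<\langle m(B),e_0\rangle.$$

Then $A_\emptyset=B\cap\{T^*e_0>b\}$ is $(e_0,1)$-unbalanced.

To verify (∗), let $x_i$ be the $\delta$-centers that make the sets $A_i$ unbalanced. Since $Ve=T^*e$ on $D$, we can apply Lemma 3.2(b) to $e$ or to $-e$ on each $A_i$. This gives a positive set $A_i'\subseteq A_i$ with a $\delta'$-center $x_i'$, such that $\langle x_i',e\rangle$ lies on the same side of $[a,b]$ as the values of $T^*e$ on $A_i$.

Now apply Lemma 3.3 to the sets $A_i'$, using their *old* centers $x_i$ and taking $F=\{x_1',\dots,x_N'\}$. We obtain positive sets $B_i\subseteq A_i'$ and $e'\in E$, with $\|e'\|\le(1+2\delta)^N\|e\|$, such that

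$$\langle x_i',e'\rangle=\langle x_i',e\rangle,\qquad\langle m(B_i),e'\rangle=\langle x_i,e\rangle.$$

These two numbers lie on opposite sides of $[a,b]$, and the second is the average of $T^*e'$ over $B_i$. So some positive subset of $B_i$ is $(e',\delta')$-unbalanced, with center $x_i'$. This proves (∗).

*Step 3: construction of a tree.* Put $\delta_j=4^{-j}$. We construct $e_j\in E$ and $(e_j,\delta_j)$-unbalanced sets $A_s$, $s\in\{0,1\}^j$, starting from $e_0$ and $A_\emptyset$.

Given level $j$, Step 1 provides $v_j\in E$ for which all the $2^{j+1}$ sets

$$A_s\cap\{T^*v_j<a\},\qquad A_s\cap\{T^*v_j>b\}$$

are positive. They are still $(e_j,\delta_j)$-unbalanced. By (∗), there is $e_{j+1}$ such that they contain $(e_{j+1},\delta_{j+1})$-unbalanced sets $A_{s0}$ and $A_{s1}$, respectively. The norm estimates of Steps 1 and 2 give

$$\max\{\|e_j\|,\|v_j\|\}\le\|e_0\|\prod_{i\ge0}(1+2\cdot4^{-i})^{2^{i+1}}\le\|e_0\|\exp(8).$$

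We finish with Rosenthal's estimate for independent sequences [25]. Given scalars $c_0,\dots,c_{n-1}$, define $s\in\{0,1\}^n$ by setting $s_j=1$ exactly when $c_j\ge0$. Let $s'$ be the complementary word. The values of $\sum_jc_jT^*v_j$ on $A_s$ exceed its values on $A_{s'}$ by at least $(b-a)\sum_j|c_j|$. Therefore

$$\frac{b-a}{2}\sum_j|c_j|\le\Big\|\sum_jc_jT^*v_j\Big\|_\infty\le\Big\|\sum_jc_jv_j\Big\|\le\|e_0\|\exp(8)\sum_j|c_j|.$$

Q.E.D.

We can now prove the main result. Here $E$ is a Banach space of arbitrary density.

**Theorem 3.2.** (a) *If $E$ contains no copy of $\ell^1$, then $E^*$ has $(P_p)$ if and only if $E^*$ has the RNP.*

(b) *For every Banach space $E$, the space $E^*$ has the RNP if and only if it has $(P_p)$ in every equivalent dual norm.*

*Proof.* In both parts, the RNP is sufficient by Proposition 3.1.

(a) The space $E$ is a 1-norming subspace of $E^{**}$. If $E^*$ has $(P_p)$, then Theorem 3.1 shows that every bounded operator from $L^1(I)$ to $E^*$ is representable.

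(b) Suppose that $E^*$ fails the RNP. By (a), we may assume that $E$ contains a sequence $\{e_k\}$ equivalent to the unit vector basis of $\ell^1$. By the Hahn–Banach theorem, there is $C>0$ such that every scalar sequence bounded by $2$ equals $\{\langle x,e_k\rangle\}$ for some $x\in E^*$ with $\|x\|\le C$. Define

$$|x|=\max\Big\{\sup_k|\langle x,e_k\rangle|,\ \frac{\|x\|}{2C}\Big\}.$$

This norm is equivalent to the given one and is weak* lower semicontinuous, so it is a dual norm.

Choose $y_n$ with $\|y_n\|\le C$, $\langle y_n,e_n\rangle=2$ and $\langle y_n,e_k\rangle=0$ for $k\ne n$. Then $|y_n|=2$. Given signs $\theta_1,\dots,\theta_N$, choose $x$ with $\|x\|\le C$ such that $\langle x,e_k\rangle$ equals $\theta_k$ for $k\le N$ and $0$ for $k>N$. Then $|x-\theta_ny_n|\le1$ for all $n\le N$. By Proposition 2.1, the new norm fails $(P_p)$. Q.E.D.

Theorem 3.1 also restricts the subspaces that a space with $(P_p)$ can have.

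**Corollary 3.1.** (a) *If $E^*$ has $(P_p)$, and $F$ is a quotient of $E$ containing no copy of $\ell^1$, then $F^*$ has the RNP.*

(b) *If $X$ is separable and has $(P_p)$, then every closed subspace $Y$ of $X$ whose dual contains no copy of $\ell^1$ has the RNP.*

*Proof.* A nonrepresentable operator $T$ into a closed subspace remains nonrepresentable as an operator into the whole space. In (a), take $T$ with values in $F^*\subseteq E^*$; then $T^*|_E$ factors through $F$. In (b), take $T$ with values in $Y$ and put $E=X^*$; then $T^*$ factors through $Y^*$. In either case, Theorem 3.1 would produce a copy of $\ell^1$ in the intermediate space. Q.E.D.

*Remarks.* (1) The James tree space $JT$ is separable and contains no copy of $\ell^1$, while its dual and its predual both fail the RNP [14, 19]. So no equivalent dual norm on $JT^*$ has $(P_p)$. Nor does any separable space containing a copy of the predual of $JT$.

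(2) Both possibilities occur among dual spaces containing $L^1$. By Theorem 2.1, $C[0,1]^*$ has $(P_p)$ although it fails the RNP, while $\ell^\infty$ fails $(P_p)$.

(3) In Sections 2 and 3, property $(P_p)$ was used as a hypothesis only through Lemma 2.1. So each failure proved there is witnessed by a bounded function on $I\times\mathbb N$. In a dual space, this function has a best predictor for each of the finite σ-fields induced by the $\mathcal A_n$. The resulting prediction sequence is minimizing for the limit σ-field, and hence has no weak cluster point. Thus the compactness conclusion of [22, Theorem 4.1] also fails in these dual spaces.

## 4. Prediction in Hyperplanes

Proposition 3.1 shows that reflexivity, which was assumed in [22], is not necessary for $(P_p)$. In this section we show that it becomes necessary as soon as the property is required to pass to hyperplanes.

Konyagin [17], Veselý [28] and Kadets [15] showed that a nonreflexive space can be *renormed* so that some finite set lacks a Chebyshev center or a median. An example in a particular hyperplane of $\ell^1$ is given in [2]. Here the norm is arbitrary and is left unchanged.

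**Lemma 4.1.** *Let $X$ be a nonreflexive Banach space and $Y$ a finite dimensional subspace. Let*

$$\Phi(x)=\sum_{i=1}^m\alpha_i\|x-y_i\|^p,$$

*where $y_i\in Y$, $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. If $\inf_X\Phi<\min_Y\Phi$, then there is a closed hyperplane $H\supseteq Y$ on which $\Phi$ does not attain its infimum.*

*Proof.* Choose $c$ strictly between the two infima, and put $C=\{\Phi\le c\}$. This set is closed, bounded and convex, has interior points, and misses $Y$. Let $q:X\to X/Y$ be the quotient map. Since $Y$ is finite dimensional, $S=q(C)$ is closed. It is also bounded and convex, has interior points, and does not contain $0$.

Choose $u\in(X/Y)^*$ with $u\ge1$ on $S$, and put

$$K=\{s/u(s):s\in S\}.$$

This is the section of the convex cone generated by $S$ with the hyperplane $\{u=1\}$. Since $u$ is bounded on $S$, the set $K$ is closed, bounded and convex. It has interior points relative to that hyperplane. As $X/Y$ is not reflexive, $K$ is not weakly compact.

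By James's theorem [13], some $v\in(X/Y)^*$ fails to attain its infimum on $K$. Subtracting a multiple of $u$, we may assume that this infimum is $0$. Then $v>0$ on $S$ and $\inf_Sv=0$.

Let $H=\ker(v\circ q)$. Then $H\cap C=\emptyset$ and $\operatorname{dist}(H,C)=0$. The first relation gives $\Phi>c$ on $H$. Since $\Phi$ is uniformly continuous on bounded sets, the second gives $\inf_H\Phi=c$. Q.E.D.

**Theorem 4.1.** *A Banach space $X$ is reflexive if and only if every closed hyperplane through the origin of $X$ has $(P_p)$. If $X$ is not reflexive, the failure already occurs on a finite probability space, with $\Sigma_0$ trivial.*

*Proof.* Closed subspaces of a reflexive space have $(P_p)$ by Proposition 3.1.

Suppose that $X$ is not reflexive. Then $X$ is not a Hilbert space, so it has a non-Euclidean three dimensional subspace $Z$. By Kakutani's theorem [16], some two dimensional subspace $Y\subseteq Z$ is not the range of a norm one projection on $Z$.

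Fix $x_0\in Z\setminus Y$. No $a\in Y$ satisfies $\|a-y\|\le\|x_0-y\|$ for all $y\in Y$, since sending $x_0$ to $a$ would define such a projection. By compactness, there are $y_1,\dots,y_m\in Y$ for which these inequalities already have no common solution in $Y$.

Hence the point $(\|x_0-y_i\|^p)_{i\le m}$ lies outside the closed convex set

$$\{r\in\mathbb R^m:\ \text{for some }a\in Y,\ r_i\ge\|a-y_i\|^p\text{ for all }i\}.$$

This set is stable under addition of nonnegative vectors. Strict separation therefore gives weights $\alpha_i\ge0$, with sum $1$, for which $\Phi(x_0)<\min_Y\Phi$.

Let $H$ be the hyperplane given by Lemma 4.1. The $H$-valued random variable that equals $y_i$ with probability $\alpha_i$ has no best constant predictor in $H$. Q.E.D.

For $p=1$, three equally weighted points suffice.

**Corollary 4.1.** *Every nonreflexive Banach space has a closed hyperplane $H$ and points $y_1,y_2,y_3\in H$ such that $\sum_{i=1}^3\|x-y_i\|$ does not attain its infimum over $x\in H$.*

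*Proof.* Take $Z$ as in the preceding proof. Benítez, Fernández and Soriano [3] proved that a non-Euclidean space of dimension at least three contains three points for which no minimizer of the sum of the distances lies in their convex hull. Choose such points in $Z$. After a translation, they lie in a two dimensional subspace $Y$.

In a normed plane, the minimum of such a sum is always attained in the convex hull of the points [29]. So the minimum over $Y$ is strictly larger than the minimum over $Z$, and Lemma 4.1 applies with $p=1$. Q.E.D.

*Remark.* Besides the RNP and the lattice structure, $L$-embeddedness of $L^1_X$ is a known source of best predictors for $p=1$ (see [23] and [11, Chapter IV]). We do not know a single condition that characterizes $(P_p)$ in all Banach spaces.
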